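# Relational Reachability Without the Goal Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational reachability property compares a weighted sum of reachability probabilities in a Markov decision process with a threshold. Gerlach et al. decide such properties over general schedulers in time exponential in the number of different target sets. We show that the affine hull of the achievable probability vectors is computable in polynomial time, for any number of reachability, safety, Büchi and coBüchi objectives. As a consequence, the problem for the comparison $\neq$ is PTIME-complete. Equivalently, one can decide in polynomial time whether a linear equation between such probabilities holds under all schedulers. Every other comparison is PSPACE-hard, and for these we replace the number of targets in the exponent by the dimension of the affine hull. For reachability and safety objectives, the running time is also polynomial in the input and in the size of the smallest unfolding that expresses the weighted sum as an expected reward.

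## 1 Introduction

In a Markov decision process (MDP), a scheduler chooses actions and chance chooses successor states. Requirements from security and from the design of randomized algorithms often tie several probabilities together. A typical question is:

> Does a given linear equation between reachability probabilities hold under every scheduler?

Gerlach, Winkler, Ábrahám, Bonakdarpour and Junges [1] capture such questions by the problem RelReach. It asks for schedulers under which a weighted sum of $m$ reachability probabilities compares in a prescribed way with a threshold. The question above is the complement of RelReach with the comparison $\neq$. The timing-leak and thread-scheduling case studies of [1] are of this kind.

The main theorem of [1] solves RelReach on an MDP $\mathcal M$ in time $O(m\cdot\mathrm{poly}(2^m|\mathcal M|))$. The exponential factor comes from the *goal unfolding*, which records the set of targets visited so far. The follow-up paper [2] adds Büchi objectives and conjunctions, again at a cost exponential in the number of different targets. *We remove this factor for $\neq$, and we replace its exponent by a parameter that can be much smaller for all other comparisons.* Our algorithms concern general (history-dependent, randomized) schedulers and properties without quantifier alternation.

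*Motivating example.* A program touches each of $k\ge2$ cache lines independently with probability $\frac12$. The scheduler then touches one line of its choice. Is the expected number of distinct lines touched independent of the scheduler?

To model this, let state $s_j$ move with probability $\frac12$ each to $t_j$ and to $s_{j+1}$, and let $t_j$ move to $s_{j+1}$, for $j=1,\dots,k$. In $s_{k+1}$, action $\alpha_j$ leads to an absorbing state $t'_j$. With $T_j=\{t_j,t_j'\}$, we ask whether

$$\forall\sigma.\quad \sum_{j=1}^k \Pr\nolimits^\sigma_{s_1}(\Diamond T_j)=\frac{k+1}{2}. \tag{$\dagger$}$$

Every memoryless scheduler satisfies the equation. A scheduler that remembers an untouched line violates it. The goal unfolding has at least $2^k$ reachable states, whereas our algorithm finds a counterexample in time polynomial in $k$.

*Verifying relational properties.* Whether an equation holds under all schedulers depends only on the affine hull of the achievable probability vectors. We show that this hull is generated by polynomially many *seed* vectors under the operation of setting coordinates to zero along paths. The main difficulty is that a scheduler can remain forever in any of exponentially many end components. We prove that it suffices to consider the maximal end components of the MDP and those that avoid a *single* target.

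The hull also tells us when two histories leave the same optimization problem behind. Merging such histories gives a replacement for the goal unfolding that works for every comparison.

*Computational complexity.* Table 1 summarizes the bounds. Here $L$ is the input size. The parameter $d$ is the largest dimension of an achievable set. It is computable in polynomial time and is at most the number of different objectives. The parameter $N\le|S|\cdot2^d$, where $S$ is the state set, counts the merged histories. Unlike the polynomial-time cases of [1, Thm. 3], the first two rows do not restrict the targets or the way scheduler variables are shared.

**Table 1.** One comparison with $m$ different objectives, over general schedulers.

| Comparison | Objectives | Upper bound in [1,2] | This paper |
|---|---|---|---|
| $\neq$ | reachability, safety | EXPTIME | PTIME-complete |
| $\neq$ | Büchi, coBüchi | NP | PTIME, also with all four kinds mixed |
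| any | reachability, safety | exponential in $m$ | $\mathrm{poly}(N\cdot L)$, hence $\mathrm{poly}(2^d L)$ |
| any | Büchi, coBüchi | exponential in $m$ | $\mathrm{poly}(2^d L)$, also with all four kinds mixed |

*Summary and contributions.* Section 4 proves these upper bounds (Theorem 1). It also extends them to conjunctions and to polynomial identities of bounded degree. Section 5 shows their limits: each comparison other than $\neq$ is PSPACE-hard, the dependence on $d$ cannot be subexponential under the Exponential Time Hypothesis, and $\neq$ is NP-complete over memoryless deterministic schedulers.

## 2 Preliminaries

We write $\langle x,y\rangle$ for the inner product of two vectors and $x\odot y$ for their coordinatewise product. Thus $\langle x\odot a,y\rangle=\langle x,a\odot y\rangle$. For $\varepsilon\ge0$, the relation $r\approx_\varepsilon r'$ means $|r-r'|\le\varepsilon$, and $\not\approx_\varepsilon$ is its negation. In particular, $\neq$ is $\not\approx_0$.

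An *MDP* $\mathcal M=(S,\mathit{Act},\mathbf P)$ has finitely many states and actions. Each state $s$ has a nonempty set $\mathit{Act}(s)$ of enabled actions. For $\alpha\in\mathit{Act}(s)$, $\mathbf P(s,\alpha,\cdot)$ is a rational probability distribution. Numbers are encoded in binary.

A *path* is a sequence $s_0\alpha_0s_1\alpha_1\dots$ of transitions with positive probability. For a finite path $h$, we write $\mathbf P(h)$ for the product of these probabilities. A *scheduler* $\sigma$ maps each finite path to a distribution over the actions enabled in its last state. It induces a measure $\Pr^\sigma_s$ on infinite paths from $s$, with expectation $\mathbb E^\sigma_s$. It is *memoryless deterministic* (MD) if it plays one fixed action per state. Every convex combination of two measures $\Pr^\sigma_s$ and $\Pr^{\sigma'}_s$ is again induced by a scheduler (see [1, Sect. 4]).

An *end component* (EC) is a nonempty set $E$ of pairs $(s,\alpha)$, with $\alpha\in\mathit{Act}(s)$, such that all successors of these pairs are states of $E$ and the resulting graph is strongly connected. For $B\subseteq S$, an EC is *$B$-free* if it has no state in $B$. A *$B$-free MEC* is an EC that is maximal among the $B$-free ones. For $B=\emptyset$ we just say *MEC*. We use three standard facts [3, Ch. 10], [4].

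- **(E1)** Under every scheduler, the pairs that occur infinitely often almost surely form an EC.
- **(E2)** The $B$-free MECs have pairwise disjoint state sets, every $B$-free EC lies in one of them, and they are computable in polynomial time.
- **(E3)** Let $\tau_E$ choose uniformly among the actions of an EC $E$. Started in $E$, it stays in $E$ and almost surely visits each state of $E$ infinitely often.

## 3 Problem Statement

An *objective* is an event of the form $\Diamond T$ (reachability), $\Box T$ (safety), $\Box\Diamond T$ (Büchi) or $\Diamond\Box T$ (coBüchi), where $T\subseteq S$.

> **Problem.** The input consists of an MDP, objectives $\varphi_1,\dots,\varphi_m$, initial states $\iota_1,\dots,\iota_m$, a map $\kappa\colon\{1,\dots,m\}\to\{1,\dots,p\}$, rationals $q_1,\dots,q_m,\theta$, and a comparison ${\bowtie}\in\{>,\ge,\approx_\varepsilon,\not\approx_\varepsilon\mid\varepsilon\in\mathbb Q_{\ge0}\}$. Decide whether
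> $$\exists\sigma_1,\dots,\sigma_p.\quad\sum_{i=1}^m q_i\cdot\Pr\nolimits^{\sigma_{\kappa(i)}}_{\iota_i}(\varphi_i)\ \bowtie\ \theta. \tag{$\star$}$$

RelReach is the case in which all $\varphi_i$ are reachability objectives. Universally quantified properties are handled by negation. Parity conditions on the states are covered too: the probability that the least priority seen infinitely often equals a given number is a difference of two coBüchi probabilities.

## 4 Verifying Relational Properties via Affine Hulls

The algorithm has four steps. For the comparison $\neq$, the first two suffice.

### Step 1: Separate the combinations and normalize the objectives

Following [1], we call a pair $(\iota_i,\kappa(i))$ a *combination*. The choices of a scheduler on paths from different initial states are independent of one another. We may therefore give each combination its own scheduler without changing the set of achievable probability vectors (cf. [1, Lemma 1]). Until Theorem 1, we fix one combination, with initial state $\iota$ and $k$ objectives.

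For sets $A\subseteq B\subseteq S$, consider the event "never visit $A$, and visit $B$ only finitely often". It is a safety objective if $A=B$ and a coBüchi objective if $A=\emptyset$. Reachability and Büchi objectives are their complements. We thus describe the $k$ objectives by pairs $A_j\subseteq B_j$ for $j=1,\dots,k$. We also put $B_0=\emptyset$.

For $X\subseteq S$, define $a(X),b(X)\in\{0,1\}^k$ by

$$a(X)_j=1\iff X\cap A_j=\emptyset,\qquad b(X)_j=1\iff X\cap B_j=\emptyset .$$

We apply $a$ and $b$ to states, paths and ECs through their sets of states. An infinite path $\pi$ that visits exactly the states in $\inf(\pi)$ infinitely often has the outcome vector

$$\chi(\pi)=a(\pi)\odot b(\inf(\pi)).$$

Put $x^\sigma_s=\mathbb E^\sigma_s[\chi]$. Up to a known additive constant, our combination contributes $\langle w,x^\sigma_\iota\rangle$ to the sum in $(\star)$. The *weight vector* $w$ lists the coefficients, negated for the objectives that were complemented. For any vector $w$ and finite path $h$, we write

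$$w_h=w\odot a(h).$$

**Definition 1 (Directions).** Let $\mathrm{Ach}(s)$ be the convex set of all vectors $x^\sigma_s$, and let

$$\mathrm{Dir}(s)=\mathrm{span}\{x-x'\mid x,x'\in\mathrm{Ach}(s)\}.$$

The parameter $d$ is the maximum of $\dim\mathrm{Dir}(\iota)$ over all combinations.

Equal objectives give equal coordinates, so $d$ is at most the number of different objectives. It can be far smaller. For instance, if the only nondeterminism is one binary choice in the first step, then $d\le1$ for any number of objectives.

Two observations will be used repeatedly.

- **(O1)** We have $a(s)\odot x=x$ for all $x\in\mathrm{Ach}(s)$, and hence for all $x\in\mathrm{Dir}(s)$.
- **(O2)** If $s$ is a state of an EC $E$, then $b(E)=x_s^{\tau_E}\in\mathrm{Ach}(s)$. This follows from (E3) and $A_j\subseteq B_j$.

Fix an arbitrary MD scheduler $\rho$ as a baseline, and put $u_s=x^\rho_s$. The $j$-th entry of $u_s$ is the probability, in a finite Markov chain, of avoiding $A_j$ and reaching a bottom strongly connected component disjoint from $B_j$. So all $u_s$ are computable in polynomial time.

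For a finite path $h$ and a scheduler $\tau$, define $\sigma_{h,\tau}$ as follows. It plays the actions of $h$ as long as the run follows $h$. If $h$ is completed, it starts $\tau$ in the last state of $h$. On all other histories it plays $\rho$.

**Lemma 1.** *Let $h$ be a path from $s$ to $t$. For all schedulers $\tau,\tau'$,*

$$x_s^{\sigma_{h,\tau}}-x_s^{\sigma_{h,\tau'}}=\mathbf P(h)\cdot a(h)\odot\big(x^\tau_t-x^{\tau'}_t\big). \tag{1}$$

*In particular, $a(h)\odot\mathrm{Dir}(t)\subseteq\mathrm{Dir}(s)$.*

*Proof.* Under both schedulers the run begins with $h$ with probability $\mathbf P(h)>0$. The two measures agree on all other runs. A run consisting of $h$ followed by a path $\pi$ from $t$ has outcome $a(h)\odot\chi(\pi)$. ∎

### Step 2: Compute the affine hull

The affine hull of $\mathrm{Ach}(s)$ is $u_s+\mathrm{Dir}(s)$. We generate $\mathrm{Dir}(s)$ from two kinds of deviation from the baseline.

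**Definition 2 (Seeds).** The *seeds* of a state $s$ are the following vectors:

1. $\delta(s,\alpha)=a(s)\odot\sum_t\mathbf P(s,\alpha,t)\,u_t-u_s$, for each $\alpha\in\mathit{Act}(s)$;
2. $b(E)-u_s$, where $E$ is a $B_j$-free MEC containing $s$ and $j\in\{0,1,\dots,k\}$.

A state has at most $|\mathit{Act}|+k+1$ seeds, and they are computable in polynomial time. Each seed equals $x^\tau_s-u_s$, where $\tau$ either plays $\alpha$ once and then follows $\rho$, or is $\tau_E$. So the seeds of $s$ lie in $\mathrm{Dir}(s)$.

By (O1), every vector $w$, path $h$ ending in $s$, and action $\alpha\in\mathit{Act}(s)$ satisfy

$$\sum_t\mathbf P(s,\alpha,t)\,\langle w_{h\alpha t},u_t\rangle=\langle w_h,u_s\rangle+\langle w_h,\delta(s,\alpha)\rangle. \tag{2}$$

*Example 1.* One-step deviations and ordinary MECs are not enough. Let $s$ have one action that loops and one that leads to $t$, and let $t$ return to $s$. Take $A_1=B_1=\{t\}$, and let $\rho$ move to $t$. Then $u_s=u_t=0$, every $\delta$ is zero, and the only MEC has $b=0$. Yet looping in $s$ forever achieves the value $1$. The $\{t\}$-free MEC provides the missing seed.

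The next lemma is the core of the paper. It shows that no further seeds are needed for ECs that avoid several of the sets $B_j$ at once.

**Lemma 2.** *For every state $s$,*

$$\mathrm{Dir}(s)=\mathrm{span}\{a(h)\odot v\mid h\text{ is a finite path from }s,\ v\text{ is a seed of its last state}\}.$$

*Proof.* The inclusion $\supseteq$ follows from Lemma 1. For the converse, let $w\in\mathbb R^k$ be orthogonal to the right-hand side. It suffices to show that $\langle w,x^\sigma_s\rangle=\langle w,u_s\rangle$ for every scheduler $\sigma$, since then $w\perp\mathrm{Dir}(s)$.

Let $\pi$ be the random run from $s$ under $\sigma$. Let $h_n$ be its prefix with $n$ transitions, and let $X_n$ be the last state of $h_n$. The assumption on $w$ says that

$$\langle w_{h_n},v\rangle=0\quad\text{for every seed }v\text{ of }X_n. \tag{3}$$

Put $Y_n=\langle w_{h_n},u_{X_n}\rangle$. By (2) and (3), $(Y_n)$ is a bounded martingale. By (O1), $Y_0=\langle w,u_s\rangle$. We show that almost surely $Y_n=\langle w,\chi(\pi)\rangle$ for all large $n$. Bounded convergence then gives the claim.

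By (E1), we may assume that the pairs occurring infinitely often in $\pi$ form an EC $E$. Take $n$ so large that $X_n$ is a state of $E$ and $a(h_n)=a(\pi)$. Let $\gamma_1,\dots,\gamma_k$ be the entries of $w_{h_n}$, and put $\gamma_0=-Y_n$. With

$$I=\{j\in\{0,\dots,k\}\mid E\text{ is }B_j\text{-free}\},$$

we have $0\in I$ and

$$\langle w,\chi(\pi)\rangle-Y_n=\langle w_{h_n},b(E)\rangle-Y_n=\sum_{j\in I}\gamma_j .$$

We must show that this sum is zero.

For $i\in I$, let $E_i$ be the $B_i$-free MEC containing $E$. For every $j\in\{0,\dots,k\}$,

$$E_i\text{ is }B_j\text{-free}\iff j\in I\text{ and }E_i\subseteq E_j .$$

Indeed, if $E_i$ is $B_j$-free, then so is $E$. Moreover, $E_i$ then lies in a $B_j$-free MEC, which contains $E$ and hence is $E_j$ by (E2). The other direction is immediate.

The vector $b(E_i)-u_{X_n}$ is a seed of $X_n$. So (3) and this equivalence give

$$\sum_{j\in I:\ E_j\supseteq E_i}\gamma_j=0\qquad\text{for all }i\in I. \tag{4}$$

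Let $\mathcal F=\{E_i\mid i\in I\}$. For $F\in\mathcal F$, let $\Gamma(F)$ be the sum of all $\gamma_j$ with $j\in I$ and $E_j=F$. Then (4) says that, for each $F\in\mathcal F$, the values $\Gamma(F')$ with $F'\in\mathcal F$ and $F'\supseteq F$ add up to zero. An inclusion-maximal $F$ with $\Gamma(F)\ne0$ would contradict this. Hence $\Gamma$ vanishes, and

$$\sum_{j\in I}\gamma_j=\sum_{F\in\mathcal F}\Gamma(F)=0. \qquad ∎$$

Lemma 2 involves infinitely many paths. A basis can nevertheless be found by the closure procedure used for the equivalence of weighted automata [15,16].

**Lemma 3.** *Bases of all spaces $\mathrm{Dir}(s)$ are computable in polynomial time. Each basis vector is obtained in the form $a(h)\odot v$, together with a path $h$ from $s$ of length less than $k|S|$ and a seed $v$ of its last state.*

*Proof.* Keep a list of vectors for each state, initially empty. To *offer* a vector to $s$ means to append it to the list of $s$ if it is not in the span of that list. First offer each state its seeds. Whenever a vector $x$ is appended at $t$, offer $a(s)\odot x$ to every predecessor $s$ of $t$.

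By (O1) and induction, every appended vector has the stated form, and we store its path and seed with it. At most $k|S|$ vectors are appended. Each stored path has length zero or extends an earlier stored path by one transition, which gives the length bound. Every vector is a seed with some entries set to zero, so the bit sizes do not grow. The running time is therefore polynomial.

On termination, the span at $s$ contains the seeds of $s$. For each successor $t$ of $s$, it also contains $a(s)\odot x$ for all $x$ in the span at $t$. By induction on the length of $h$, it contains every generator in Lemma 2. ∎

*Example 2.* For $(\dagger)$ we have $A_j=B_j=T_j$ and $w=(-1,\dots,-1)$. Let $\rho$ choose $\alpha_1$. Then $\delta(s_{k+1},\alpha_2)=(1,-1,0,\dots,0)$. The path $h$ from $s_1$ to $s_{k+1}$ that touches only line 1 turns this seed into $(0,-1,0,\dots,0)$, which is not orthogonal to $w$. By (1), the scheduler that plays $\alpha_2$ after $h$ and $\alpha_1$ otherwise achieves $\frac{k+1}2+2^{-k}$.

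### Step 3: Merge equivalent histories

For the other comparisons we need the set of achievable values. To treat conjunctions as well, we fix a list $W=(w^1,\dots,w^\ell)$ of rational weight vectors. For $(\star)$ itself, $\ell=1$.

After a history $h$ ending in $t$, the remaining objective is $\sigma\mapsto\langle w_h,x^\sigma_t\rangle$. We identify histories whose remaining objectives differ by a constant.

**Definition 3 (Equivalent histories).** Finite paths $h,h'$ from $\iota$ are *equivalent*, written $h\sim h'$, if they end in the same state $t$ and

$$\langle w_h,v\rangle=\langle w_{h'},v\rangle\qquad\text{for all }w\in\mathrm{span}\,W\text{ and }v\in\mathrm{Dir}(t). \tag{5}$$

By Lemma 3, equivalence is decidable in polynomial time from $t$, $a(h)$ and $a(h')$.

We compare the number of classes with the size of possible unfoldings. A *reward unfolding* for $w$ is a product of $\mathcal M$ with a finite, deterministically updated memory, together with state rewards. Under every scheduler $\sigma$, the expected sum of the absolute rewards must be finite. The expected total reward must equal $\langle w,x^\sigma_\iota\rangle$ up to a constant independent of $\sigma$. The goal unfolding of [1] is an example.

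**Lemma 4.**

1. *If $h\sim h'$, then $h\alpha t\sim h'\alpha't$ whenever both are paths.*
2. *There are at most $|S|\cdot2^d$ classes.*
3. *If $W=(w)$, every reward unfolding for $w$ has at least as many reachable states as there are classes.*

*Proof.* (1) Let $s$ be the last state of $h$ and $h'$. For $w\in\mathrm{span}\,W$ and $v\in\mathrm{Dir}(t)$,

$$\langle w_{h\alpha t}-w_{h'\alpha't},v\rangle=\langle w_h-w_{h'},\,a(s\alpha t)\odot v\rangle=0,$$

because $a(s\alpha t)\odot v\in\mathrm{Dir}(s)$ by Lemma 1.

(2) The points of an affine space of dimension at most $d$ are determined by a suitable set of at most $d$ coordinates. This gives the following counting bound.

> **(C)** A subset of such a space in which each coordinate takes at most two values has at most $2^d$ elements.

Fix $t$. Choose $v\in\mathrm{Dir}(t)$ that is nonzero in every coordinate on which $\mathrm{Dir}(t)$ does not vanish identically. Such a vector exists, since a real vector space is not a finite union of proper subspaces.

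If two paths $h,h'$ from $\iota$ to $t$ satisfy $a(h)\odot v=a(h')\odot v$, then $a(h)$ and $a(h')$ agree on all these coordinates, so $h\sim h'$. By Lemma 1, the vectors $a(h)\odot v$ lie in $\mathrm{Dir}(\iota)$. Their $j$-th entry is $0$ or $v_j$. By (C), there are at most $2^d$ of them.

(3) Suppose that $h$ leads to the state $(t,\mu)$ of the unfolding. Let $R^\tau(t,\mu)$ be the expected total reward from there under $\tau$. The expected total rewards of $\sigma_{h,\tau}$ and $\sigma_{h,\tau'}$ differ by $\mathbf P(h)\,(R^\tau(t,\mu)-R^{\tau'}(t,\mu))$. Comparing with equation (1) gives

$$\langle w_h,x^\tau_t-x^{\tau'}_t\rangle=R^\tau(t,\mu)-R^{\tau'}(t,\mu).$$

The right-hand side depends on $h$ only through $(t,\mu)$. So all paths leading to $(t,\mu)$ are equivalent. ∎

By Lemma 4(1), the classes form an MDP $\mathcal U$, which we call the *quotient*. For a class $z$, let $s(z)$ be its last state and let $h_z$ be a representative. We abbreviate $a(h_z)$ by $a_z$ and $w_{h_z}$ by $w_z$. An action $\alpha$ leads from $z$ with probability $\mathbf P(s(z),\alpha,t)$ to the class $z\cdot t$ of $h_z\alpha t$. The initial state $z_0$ is the class of the path $\iota$.

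Breadth-first search constructs $\mathcal U$ in time polynomial in the input and the number of classes. It compares each new path with the representatives found so far.

*Example 3.* In the motivating example, $\mathrm{Dir}(s_{k+1})$ consists of the vectors whose entries sum to zero. So $2^k-1$ classes end in $s_{k+1}$. By Lemma 4(3), every reward unfolding for $(\dagger)$ is exponentially large, although Step 2 decides $(\dagger)$ in polynomial time.

Now give $s_{k+1}$ just two actions instead. One leads to an absorbing state belonging to all of $T_1,\dots,T_k$. The other leads to an absorbing state that forms a new target with an arbitrary coefficient. Consider two histories that end in the same non-absorbing state and have touched equally many lines. The lines on which they differ can be touched later only by the first of the two actions, which touches all of them. The histories are therefore equivalent, and $\mathcal U$ has $O(k^2)$ states. The goal unfolding still has at least $2^k$ states, and $d=k+1$.

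It remains to account for runs that stay in an EC forever. Each EC $C$ of $\mathcal U$ projects to an EC $\overline C=\{(s(z),\alpha)\mid(z,\alpha)\in C\}$ of $\mathcal M$.

**Definition 4 (Complete family).** For each class $z$, let $\mathcal E_z$ be a set of ECs of $\mathcal M$ containing $s(z)$. The family $(\mathcal E_z)$ is *complete* if, for every class $z$ and every EC $C$ of $\mathcal U$ containing $z$, some $E\in\mathcal E_z$ satisfies

$$\langle w_z,\,b(\overline C)-b(E)\rangle=0\qquad\text{for all }w\in\mathrm{span}\,W .$$

By (O2) and (5), this condition does not depend on the representative of $z$.

**Lemma 5.** *A complete family is computable in time polynomial in the input, $|\mathcal U|$ and $2^d$. If $A_j=B_j$ for all $j$, time polynomial in the input and $|\mathcal U|$ suffices.*

*Proof.* Fix $z$, and let $J=\{j\mid(a_z)_j=1\}$. The *type* of an EC $E$ of $\mathcal M$ containing $s(z)$ is the set of all $j\in J$ for which $E$ is $B_j$-free. The indicator vector of the type is $a_z\odot b(E)$. So one EC of each type gives a complete family. By (O2) and Lemma 1, the differences of these indicator vectors lie in $\mathrm{Dir}(\iota)$. By (C), there are at most $2^d$ types.

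For $I\subseteq J$, let $E[I]$ be the $(\bigcup_{j\in I}B_j)$-free MEC containing $s(z)$, if there is one. Start by examining $E[\emptyset]$. Whenever an EC of a new type $I$ appears, store it and examine $E[I\cup\{j\}]$ for all $j\in J\setminus I$. This takes polynomial time per type.

To see that all types are found, let $E$ have type $I^*$. The type of $E[\emptyset]$ is contained in $I^*$. Suppose a type $I\subsetneq I^*$ has been found, and take $j\in I^*\setminus I$. Then $E[I\cup\{j\}]$ exists and contains $E$. Its type lies between $I\cup\{j\}$ and $I^*$. By induction, $I^*$ is found.

Now assume that $A_j=B_j$ for all $j$, so that $a=b$. Put $\mathcal E_z=\{\overline D\}$ if $z$ lies in a MEC $D$ of $\mathcal U$, and $\mathcal E_z=\emptyset$ otherwise. Let $C$ be an EC of $\mathcal U$ containing $z$. Then $C\subseteq D$.

The vector $v=a(\overline C)-a(\overline D)$ lies in $\mathrm{Dir}(s(z))$ by (O2). It satisfies $a(\overline D)\odot v=0$, because $\overline C\subseteq\overline D$. Extend $h_z$ by a closed walk from $z$ through all states of $D$. The resulting path $h'$ is again in $z$, and $w_{h'}=w_z\odot a(\overline D)$. By (5),

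$$\langle w_z,v\rangle=\langle w_{h'},v\rangle=\langle w_z,a(\overline D)\odot v\rangle=0. \qquad ∎$$

### Step 4: Solve a linear program on the quotient

Fix a complete family and a vector $w\in\mathrm{span}\,W$. Define

$$V(z)=\sup_\sigma\,\langle w_z,\ x^\sigma_{s(z)}-u_{s(z)}\rangle .$$

By (5), this does not depend on the representative. Consider the following inequalities in real variables $y_z$:

$$y_z\ \ge\ \langle w_z,\delta(s(z),\alpha)\rangle+\sum_t\mathbf P(s(z),\alpha,t)\,y_{z\cdot t}\qquad(\alpha\in\mathit{Act}(s(z))), \tag{6}$$

$$y_z\ \ge\ \langle w_z,\ b(E)-u_{s(z)}\rangle\qquad(E\in\mathcal E_z). \tag{7}$$

**Lemma 6.** *$V$ is the pointwise least solution of (6) and (7), and the suprema defining $V$ are attained.*

*Proof.* *$V$ is a solution.* Inequality (7) follows from (O2). For (6), put $s=s(z)$. Let $\tau$ play $\alpha$ and then continue from each successor $t$ with an arbitrary scheduler $\tau_t$. By (O1),

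$$\langle w_z,x^\tau_s-u_s\rangle=\langle w_z,\delta(s,\alpha)\rangle+\sum_t\mathbf P(s,\alpha,t)\,\langle w_{h_z\alpha t},\,x^{\tau_t}_t-u_t\rangle .$$

Taking suprema over the $\tau_t$ gives (6).

*$V$ is least.* Let $y$ be a solution. Fix $z$ and a scheduler $\sigma$, and let $\pi$ be the random run from $s(z)$. Let $h_n$ be $h_z$ extended by the first $n$ transitions of $\pi$, and let $[h_n]$ be its class. Put

$$Z_n=\langle w_{h_n},u_{s([h_n])}\rangle+y_{[h_n]} .$$

By (2), (5) and (6), $(Z_n)$ is a bounded supermartingale.

The classes $[h_n]$, together with the actions played, form a run of $\mathcal U$. By (E1), the pairs occurring infinitely often almost surely form an EC $C$ of $\mathcal U$. For all large $n$, the class $[h_n]$ lies in $C$ and

$$\langle w_z,\chi(\pi)\rangle=\langle w_{h_n},b(\overline C)\rangle .$$

By completeness, the right-hand side equals $\langle w_{h_n},b(E)\rangle$ for some $E\in\mathcal E_{[h_n]}$. By (5) and (7), this is at most $Z_n$. Fatou's lemma now gives

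$$\langle w_z,x^\sigma_{s(z)}\rangle\le\liminf_n\mathbb E[Z_n]\le Z_0=\langle w_z,u_{s(z)}\rangle+y_z .$$

Hence $V(z)\le y_z$.

*Attainment.* Take $y=V$. Call an action *tight* at $z$ if (6) holds with equality. Let $G$ be the set of classes at which some inequality (7) holds with equality. Let $H$ be the set of classes from which $G$ cannot be reached by tight actions.

The set $H$ is disjoint from $G$, and tight actions do not leave it. Subtracting a sufficiently small positive constant from $V$ on $H$ therefore preserves (6) and (7). Since $V$ is least, $H$ is empty.

Outside $G$, play a tight action with a successor that is closer to $G$ in the graph of tight actions. Then $G$ is almost surely reached, say for the first time at step $\nu$. At that point, switch to $\tau_E$ for an $E$ that gives equality in (7). Up to time $\nu$, the process $(Z_n)$ is a bounded martingale. By (O2), the conditional expectation of $\langle w_z,\chi(\pi)\rangle$ at time $\nu$ is $\langle w_{h_\nu},b(E)\rangle=Z_\nu$. By optional stopping, this scheduler achieves $Z_0=\langle w_z,u_{s(z)}\rangle+V(z)$. ∎

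Duality now describes all achievable values at once. Write $\mathbf P_{\mathcal U}$ for the transition function of $\mathcal U$. A *flow* consists of numbers $f_{z,\alpha}\ge0$ for $\alpha\in\mathit{Act}(s(z))$ and $g_{z,E}\ge0$ for $E\in\mathcal E_z$, such that for every class $z$

$$\sum_\alpha f_{z,\alpha}+\sum_Eg_{z,E}-\sum_{z',\alpha}f_{z',\alpha}\,\mathbf P_{\mathcal U}(z',\alpha,z)=\begin{cases}1&\text{if }z=z_0,\\0&\text{otherwise.}\end{cases}$$

With a flow we associate the vector

$$\xi(f,g)=u_\iota+\sum_{z,\alpha}f_{z,\alpha}\;a_z\odot\delta(s(z),\alpha)+\sum_{z,E}g_{z,E}\;a_z\odot\big(b(E)-u_{s(z)}\big).$$

For $x\in\mathbb R^k$, write $Wx=(\langle w^1,x\rangle,\dots,\langle w^\ell,x\rangle)$.

**Lemma 7.** $\{Wx\mid x\in\mathrm{Ach}(\iota)\}=\{W\xi(f,g)\mid(f,g)\text{ is a flow}\}$.

*Proof.* Call the left-hand set $K$ and the right-hand set $\Pi$. The set $K$ is convex, and $\Pi$ is a polyhedron. For $\lambda\in\mathbb R^\ell$, put $w=\sum_i\lambda_iw^i$.

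By Lemma 6 and (O1), the minimum of $y_{z_0}$ subject to (6) and (7) is $\max_{x\in\mathrm{Ach}(\iota)}\langle w,x-u_\iota\rangle$. The dual linear program maximizes $\langle w,\xi(f,g)-u_\iota\rangle$ over all flows. So every linear function $\langle\lambda,\cdot\rangle$ attains the same maximum on $K$ as on $\Pi$.

It follows that $\Pi$ is a bounded polytope containing $K$. Each vertex of $\Pi$ is the unique maximizer of some linear function on $\Pi$, and so it belongs to $K$. Convexity gives $K=\Pi$. ∎

### Overall algorithm

Let $L$ be the size of the input. Let $N$ be the largest number of classes of a combination, where $W$ consists of the weight vector of that combination.

**Theorem 1 (Correctness and time complexity).** *Consider $(\star)$ over general schedulers, with any mixture of reachability, safety, Büchi and coBüchi objectives.*

*(a) If $\bowtie$ is $\neq$, then $(\star)$ is decidable in time $\mathrm{poly}(L)$. If it holds, witness schedulers with $O(m|S|)$ memory states are computable within the same bound.*

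*(b) For every comparison, $(\star)$ is decidable in time $\mathrm{poly}(2^d\cdot L)$. The parameter $d$ is computable in time $\mathrm{poly}(L)$ and is at most the number of different objectives.*

*(c) If only reachability and safety objectives occur, then $(\star)$ is decidable in time $\mathrm{poly}(N\cdot L)$ for every comparison. Here $N\le|S|\cdot2^d$, and no combination has more classes than any of its reward unfoldings has reachable states.*

*Proof.* (a) For each combination, compute a basis of $\mathrm{Dir}(\iota)$ by Lemma 3, and test whether it is orthogonal to the weight vector $w$. If all tests succeed, the sum in $(\star)$ has the same value under all schedulers. We evaluate it under $\rho$ and compare with $\theta$.

Otherwise, some combination has a basis vector $a(h)\odot(x^\tau_t-u_t)$ that is not orthogonal to $w$, where $\tau$ is the scheduler belonging to the seed. Let all other combinations use $\rho$. By (1), the schedulers $\sigma_{h,\tau}$ and $\sigma_{h,\rho}$ give different values to the sum. At least one of these values differs from $\theta$, so $(\star)$ holds.

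Both schedulers need only $O(m|S|)$ memory states, namely a position in $h$ and constantly many modes. Evaluating the two induced Markov chains of polynomial size identifies a witness.

(b), (c) Lemma 3 yields $d$. For each combination, construct $\mathcal U$ and a complete family. By Lemmas 4 and 5, this is possible within the stated bounds.

By Step 1 and Lemma 7, the achievable values of the sum in $(\star)$ are the values of an explicit affine function of one flow per combination. All its coefficients have bit size $\mathrm{poly}(L)$. Two linear programs therefore compute the closed interval of achievable values. Each comparison is decided from the endpoints of this interval. The claims about $N$ are Lemma 4(2) and 4(3). ∎

Since $d\le m$, part (b) gives the exponential bound of [1, Thm. 1] as its worst case. The three polynomial-time cases of [1, Thm. 3] also follow. A constant number of different targets makes $d$ constant. One scheduler per probability gives $d\le1$. If all targets are absorbing, then $a(h)$ depends only on the last state of $h$, so $N\le|S|$.

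**Corollary 1 (Conjunctions).** *Replace the comparison in $(\star)$ by a conjunction of linear comparisons, $e$ of which use an operator $\not\approx_\varepsilon$. Define $d$ using all objectives that occur with each combination. The resulting problem is decidable in time $2^e\cdot\mathrm{poly}(2^d\cdot L)$.*

*Proof.* For each combination, let $W$ contain one weight vector per conjunct, and apply Lemmas 4, 5 and 7. Each $\not\approx_\varepsilon$ is a disjunction of two strict inequalities. This leaves $2^e$ systems of strict and non-strict linear inequalities in the flow variables. Each is decidable by linear programming. ∎

**Corollary 2 (Polynomial identities).** *Fix a degree bound. Let $\Phi$ be built with $\wedge$ and $\vee$ from equations $P=0$, where each $P$ is a rational polynomial of at most that degree in the probabilities $\Pr^{\sigma_{\kappa(i)}}_{\iota_i}(\varphi_i)$. Then $\forall\sigma_1,\dots,\sigma_p.\,\Phi$ is decidable in polynomial time over general schedulers.*

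*Proof.* Up to complementing coordinates, the set $K\subseteq\mathbb R^m$ of achievable probability vectors is the product of the sets $\mathrm{Ach}(\iota)$ of the combinations. Lemma 3 gives a rational parametrization of its affine hull $H$. By substituting and expanding, we decide in polynomial time which of the polynomials vanish on all of $H$.

The zero set of each remaining polynomial has measure zero in $H$. The convex set $K$ has nonempty interior in $H$. So at some point of $K$, exactly those equations hold that hold on all of $H$. As $\Phi$ is monotone, it holds throughout $K$ if and only if it is true under this truth assignment. ∎

For example, one can decide in polynomial time whether two weighted sums of probabilities have the same ratio as two others under every scheduler, with the equation written in cross-multiplied form.

## 5 Complexity of Relational Reachability

We now show that the restrictions in Theorem 1(a) are needed, already for reachability objectives.

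### 5.1 General Schedulers

**Theorem 2.** *RelReach with $\neq$ is PTIME-complete. For each other fixed comparison, including $\not\approx_\varepsilon$ with any fixed rational $\varepsilon>0$, it is PSPACE-hard. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(d)}\cdot\mathrm{poly}(L)$ for any of these other comparisons.*

*Proof.* Membership in PTIME is Theorem 1(a). For hardness, we give a logspace reduction from the monotone circuit value problem with fan-in two [8].

The states are the gates and inputs of the circuit, and the run starts at the output gate. At an OR gate the scheduler chooses an operand. At an AND gate a fair coin does. True inputs return to the output gate. False inputs are absorbing and form the target $T$.

If the circuit evaluates to true, the scheduler can keep the run among the true gates and inputs forever. If it evaluates to false, every pass from the output gate hits $T$ with probability at least $2^{-|S|}$. Hence $\exists\sigma.\,\Pr^\sigma(\Diamond T)\neq1$ holds exactly if the circuit evaluates to true.

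For the other comparisons we use the reduction of Randour, Raskin and Sankur [13] and keep track of its gap. Take a quantified Boolean formula in prenex conjunctive normal form with $n\ge1$ variables and $m\ge1$ clauses. The MDP passes through the variables in order and visits one literal of each. The scheduler picks the literal of an existential variable, and a fair coin picks that of a universal one. Let $T_i$ consist of the literals of clause $i$, and put $F(\sigma)=\sum_i\Pr^\sigma(\Diamond T_i)\in[0,m]$.

If the formula is true, some scheduler has $F(\sigma)=m$. If it is false, the coins follow a winning strategy of the universal player with probability at least $2^{-n}$. Every scheduler then has $F(\sigma)\le m-2^{-n}$. So each of the following conditions is satisfiable exactly if the formula is true:

$$F\ge m,\qquad F>m-2^{-n},\qquad F\approx_\varepsilon m+\varepsilon,\qquad\frac{\varepsilon}{m-2^{-n}}\,F\not\approx_\varepsilon0\quad(\varepsilon>0).$$

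Finally, apply this reduction to 3-SAT. Since $d\le m$, an algorithm with running time $2^{o(d)}\mathrm{poly}(L)$ would solve 3-SAT in time subexponential in the number of clauses. By [9], this contradicts the Exponential Time Hypothesis. ∎

### 5.2 Memoryless Deterministic Schedulers

The witnesses in Theorem 1(a) use memory. Without it, the problem becomes hard. Whether any variant with disequality is NP-hard over MD schedulers was asked in [1, Sect. 5.2].

**Theorem 3.** *Over MD schedulers, RelReach with $\neq$ is NP-complete. Hardness holds for three targets, one combination, and transition probabilities in $\{0,1\}$.*

*Proof.* For membership, guess the schedulers and evaluate the induced Markov chains.

For hardness, take a directed graph with distinct vertices $s_1,t_1,s_2,t_2$. It is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [7]. Add new vertices $v,v'$ with edges $t_1\to v\to s_2$ and $t_2\to v'$. Give a self-loop to $v'$ and to every other vertex without a successor. Regard each edge as an action, and consider

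$$\exists\sigma.\quad\Pr\nolimits^\sigma_{s_1}(\Diamond\{v\})+\Pr\nolimits^\sigma_{s_1}(\Diamond\{v'\})-\Pr\nolimits^\sigma_{s_1}(\Diamond\{v,v'\})\neq0 .$$

The sum is the probability of visiting both $v$ and $v'$. Under an MD scheduler, a run that reaches $v'$ repeats no vertex before doing so. Conversely, an MD scheduler can follow any simple path. So the property holds exactly if there is a simple path from $s_1$ through $v$ to $v'$. Such a path exists exactly if the two disjoint paths do. ∎

## 6 Related Work

*Relational and multi-objective model checking.* The problem, the decomposition into combinations and the use of an interval of achievable values come from [1]. Its extension [2] proves NP-completeness for Büchi objectives and treats conjunctions of reachability comparisons. Both papers also explain how these properties sit inside probabilistic hyperlogics. Etessami et al. [5] describe achievable probability vectors by flows, and Lemma 7 is a description of this kind on our quotient. The PSPACE lower bound goes back to [13].

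*Linear algebra for equivalence problems.* The closure procedure of Lemma 3 follows Schützenberger [15] and Tzeng [16]. Propagating spaces along a graph is also the idea of Karr's analysis of affine program invariants [10].

The closest results for MDPs concern traces. Fijalkow, Kiefer and Shirmohammadi [6] decide in NC whether all schedulers of a labelled MDP induce the trace distribution of a given Markov chain. Kiefer and Tang [11] compute memoryless witnesses of trace inequivalence in polynomial time. Those questions are determined by the probabilities of finite traces. Ours concern limits, and Example 1 shows that one-step deviations do not determine them. Lemma 2 supplies the additional argument for end components. Its last step is an instance of Möbius inversion on a partial order [14].

*State-space reduction.* Definition 3 is a Myhill–Nerode congruence for remaining objectives modulo constants. Measuring rewards relative to a baseline, as in (2) and (6), is the idea behind potential-based reward shaping [12]. Our contribution here is that the congruence is decidable in polynomial time, so the quotient can be built without constructing the goal unfolding first.

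## 7 Conclusion

The affine hull of the achievable probabilities is computable in polynomial time, even though optimizing a linear function over them is PSPACE-hard. Over general schedulers, this makes universally quantified linear equations tractable for any number of reachability, safety, Büchi and coBüchi objectives. For the remaining comparisons, it replaces the number of targets in the exponent by a dimension, and for reachability and safety it gives a quotient no larger than any reward unfolding.

The worst case for those comparisons is still exponential, and we have not addressed their exact complexity class. We have not implemented the algorithms. A natural next question is whether Theorem 1(a) extends to objectives given by separate deterministic automata, where the relevant end components lie in an exponentially large product.
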